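\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\co}{\mathrm{conv}\,}
\newcommand{\cone}{\mathrm{cone}\,}
\newcommand{\cl}{\mathrm{cl}\,}
\newcommand{\clco}{\overline{\mathrm{conv}}\,}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\inter}{\mathrm{int}\,}
\newcommand{\bd}{\mathrm{bd}\,}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\rge}{\mathrm{rge}\,}
\newcommand{\lin}{\mathrm{span}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\Epi}[2]{{#1}\mbox{-}\mathrm{epi}\,{#2}}

\newtheorem{proposition}{Proposition}
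\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\title{Chords, semidefinite cones and the $K$-epigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gissler and Hoheisel characterized the maps whose $K$-epigraph is the closed convex hull of their graph by a condition on the horizon cone of that same hull. For pointed $K$, we replace the hull in this condition by the chords through a single point and, for polynomial maps, by one explicit quadratic map. We then characterize the stronger identity in which no closure is taken, and determine all cones for which it can hold. For a $K$-closed map of $n$ variables and pointed $K$, with no smoothness assumed, this identity forces $K$ to be a linear image of the cone of positive semidefinite $n\times n$ matrices. Every point of the $K$-epigraph is then a convex combination of $n+1$ points of the graph.
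\end{abstract}

\bigskip
\noindent
{\bf MSC2020 Subject Classification:} 52A41, 52A20, 90C22, 90C25

\section{Introduction}

\paragraph{Motivation}
Let $F$ map a convex subset $D$ of a Euclidean space $\bE_1$ of dimension $n\geq 1$ into a Euclidean space $\bE_2$, and let $K\subset\bE_2$ be a closed convex cone. The {\em $K$-epigraph} of $F$ is $\Epi{K}{F}:=\gph F+\{0\}\times K$. One calls $F$ {\em $K$-convex} or {\em $K$-closed} if this set is convex or closed. Prompted by the example $F(X)=\frac12XX^T$ with the positive semidefinite cone \cite{BGH}, Gissler and Hoheisel \cite{GH} asked for which maps
\begin{equation}\label{eq:C}
\clco(\gph F)=\Epi{K}{F}.
\end{equation}
Their main theorem \cite[Theorem 32]{GH} states that a $K$-convex and $K$-closed map satisfies \eqref{eq:C} if and only if
\begin{equation}\label{eq:GH}
\{0\}\times K\subset[\clco(\gph F)]^\infty .
\end{equation}
This leaves three questions. Condition \eqref{eq:GH} involves the very hull that one wants to compute: can it be replaced by a condition on $F$ itself? When does the stronger identity
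\begin{equation}\label{eq:E}
\co(\gph F)=\Epi{K}{F}
\end{equation}
hold? And is the semidefinite cone in the motivating example an accident, or is it dictated by the problem? We answer the first two questions for pointed cones, and the third by classifying the cones that occur in \eqref{eq:C} and in \eqref{eq:E}.

\paragraph{Related work}
For the general theory of $K$-convex maps we refer to Pennanen \cite{Pen}. Besides \eqref{eq:GH}, the paper \cite{GH} settles the scalar case through affine majorants \cite[Theorem 38]{GH} and gives separate necessary conditions and sufficient conditions in the vector-valued case. The link between convex hulls of quadratic images and the semidefinite cone is classical, see Ramana and Goldman \cite{RG}, and it accounts for the easy half of our classification. For quadratically constrained quadratic programs, Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} characterize exactness of the semidefinite description of a convex hull by {\em rounding directions}. Our second-difference test for \eqref{eq:E} is of the same kind and rests on a theorem of Klee \cite{Klee}. Three further ideas are borrowed. The weighted principal part of a convex polynomial is the analogue at infinity of Schulz's local normal form \cite{Schulz}. The link between degenerate Hessians and flat pieces of a graph comes from the homogeneous Monge--Amp\`ere equation \cite{RT}. Carath\'eodory numbers of cones are bounded through chains of faces in \cite{IL}.

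\paragraph{Road map and contributions}
Section \ref{sec:Prelim} collects facts on convex sets and introduces the class $\cQ_r$ of closed pointed linear images of $\bS^r_+$. Section \ref{sec:Gaps} studies the gaps in Jensen's inequality. Its main result, Proposition \ref{p:blowup}, extracts a quadratic map from a nonsmooth $K$-convex map by rescaling. Sections \ref{sec:Closed} and \ref{sec:Exact} treat \eqref{eq:C} and \eqref{eq:E}. For pointed $K$ and a $K$-convex, $K$-closed map $F$ we prove the following.
\begin{itemize}
\item Identity \eqref{eq:C} holds if and only if every extreme ray of $K$ is a horizon direction of the two-point Jensen gaps at one arbitrarily chosen point of $\ri D$. If $D$ contains no line, the horizon cone of the graph itself decides the matter (Theorem \ref{t:chord}).
\item For polynomial $F$, identity \eqref{eq:C} holds if and only if $K$ is generated by the range of a quadratic map $Q_F$, which is computed from $F$ by linear algebra (Theorem \ref{t:poly}).
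\item Identity \eqref{eq:E} is a local property of the second differences of $F$. For $C^2$ maps it is a rank condition on Hessians (Theorem \ref{t:local}).
\item Identity \eqref{eq:E} implies $K\in\cQ_n$ (Theorem \ref{t:rigid}), and then $n+1$ points suffice in every convex combination, whatever the dimension of $\bE_2$ (Corollary \ref{c:cara}). Both conclusions are sharp.
\end{itemize}
Thus the pointed cones that occur in \eqref{eq:E}, or in \eqref{eq:C} with polynomial $F$, are exactly those of $\cQ_n$. Corollary \ref{c:class} extends the classification for \eqref{eq:E} to cones that are not pointed. By contrast, every closed convex cone occurs in \eqref{eq:C} for an analytic curve (Proposition \ref{p:all}). Section \ref{sec:Ex} contains examples.

\medskip
\noindent
{\em Notation:} Throughout, $D\subset\bE_1$ is nonempty and convex, $n=\dim\bE_1$, and $K\subset\bE_2$ is a closed convex cone with dual cone $K^*:=\set{u}{\ip{u}{y}\geq0\ \forall y\in K}$. We write $y\leq_K z$ for $z-y\in K$, and $\cone S$ for the convex conical hull of $S$. The {\em horizon cone} $S^\infty$ consists of all limits of sequences $t_ks_k$ with $t_k\downarrow0$ and $s_k\in S$. The function $\ip{u}{F}$ equals $\ip{u}{F(x)}$ on $D$ and $+\infty$ elsewhere. It is convex for all $u\in K^*$ exactly when $F$ is $K$-convex. Finally, $\bS^r_+$ is the positive semidefinite cone in the space $\bS^r$ of symmetric $r\times r$ matrices.

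\section{Preliminaries}\label{sec:Prelim}

We use the following standard facts.
\begin{itemize}
\item[(P1)] A closed convex set that contains a line is invariant under translations along that line \cite[Theorem 8.3]{Roc}. Hence a finite convex function on a Euclidean space that is constant on one line is constant on each parallel line.
\item[(P2)] A proper convex function has a subgradient at every relative interior point of its domain. If it is lower semicontinuous (lsc), its restriction to any segment in its domain is continuous \cite[Theorems 23.4 and 10.2]{Roc}.
\item[(P3)] A pointwise bounded sequence of finite convex functions on an open convex set has a subsequence that converges locally uniformly \cite[Theorem 10.9]{Roc}.
\item[(P4)] A nonempty closed convex set that contains no line has an extreme point. It is the convex hull of its extreme points and its {\em extreme half-lines}, that is, the faces that are half-lines \cite{Klee}.
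\end{itemize}

\noindent
Whenever $K$ is {\em pointed}, meaning $K\cap(-K)=\{0\}$, we fix $w\in\inter K^*$. Then $K^*$ spans $\bE_2$, and there is $c_K>0$ with
\begin{equation}\label{eq:w}
\|y\|\leq c_K\ip{w}{y}\quad\forall y\in K.
\end{equation}
A vector $v\in K\setminus\{0\}$ is {\em extreme} if $0\leq_Ky\leq_Kv$ implies $y\in\R_+v$. It is {\em exposed} by $u\in K^*$ if $K\cap u^\perp=\R_+v$; exposed vectors are extreme. Apply the theorems of Minkowski and Straszewicz \cite[Corollary 18.5.1 and Theorem 18.6]{Roc} to the compact set $\set{y\in K}{\ip{w}{y}=1}$. They show that each element of $K$ is a finite sum of extreme vectors, and that each extreme vector is a limit of exposed ones.

By a {\em quadratic map} we mean a homogeneous polynomial map of degree two. On $\R^r$ these are the maps $Q(x)=A(xx^T)$ with $A:\bS^r\to\bE_2$ linear, and then $\cone(\rge Q)=A(\bS^r_+)$.

\begin{definition}[The class $\cQ_r$]
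For $r\geq0$, we denote by $\cQ_r$ the class of closed pointed cones of the form $A(\bS^r_+)$ with $A$ linear.
\end{definition}

\noindent
These classes increase with $r$, and $\cQ_0$ contains only $\{0\}$. A cone in $\cQ_r$ is semialgebraic and has dimension at most $r(r+1)/2$. Its dual is the spectrahedral cone $\set{u}{A^*u\in\bS^r_+}$.

\begin{lemma}\label{l:quad}
Let $K$ be pointed, let $\bE$ be a Euclidean space of dimension $r$, and let $Q:\bE\to K$ be quadratic. Put $C:=\cone(\rge Q)$.
\begin{itemize}
\item[a)] The zeros of $Q$ form a subspace $N$, and $Q(x+e)=Q(x)$ for all $x\in\bE$ and $e\in N$.
\item[b)] The cone $C$ is closed, so that $C\in\cQ_r$.
\item[c)] Each element of $C$ is a sum of at most $r$ extreme vectors of $C$.
\end{itemize}
\end{lemma}
\begin{proof}
a) By \eqref{eq:w}, $N$ is the kernel of the positive semidefinite form $\ip{w}{Q}$. For $e\in N$ the map $t\mapsto Q(x+te)$ is affine with values in $K$, hence constant.

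\smallskip\noindent
b) By a), $C$ is generated by the image under $Q$ of the unit sphere of $N^\perp$. This is a compact set on which $\ip{w}{\cdot}$ is positive, so it generates a closed cone.

\smallskip\noindent
c) Let $\Phi$ be a nonempty face of $C$. The identity $Q(x+x')+Q(x-x')=2Q(x)+2Q(x')$ shows that $N_\Phi:=Q^{-1}(\Phi)$ is a subspace, and the face property gives $\Phi=\cone Q(N_\Phi)$. We show by induction on $\dim N_\Phi$ that each $y\in\Phi$ is a sum of at most $\dim N_\Phi$ extreme vectors. This is clear if $\Phi=\{0\}$. Otherwise take an extreme $v\in\Phi$ and the largest $t\geq0$ with $y-tv\in\Phi$. Then $y-tv$ lies on the relative boundary of $\Phi$, hence in a face $\Phi'\subsetneq\Phi$. Since $N_{\Phi'}\subsetneq N_\Phi$, the induction hypothesis applies to it.
\end{proof}

\section{Jensen gaps of {\boldmath$K$}-convex maps}\label{sec:Gaps}

\subsection{Reduction to two points}

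\begin{definition}[Gaps and chord gaps]
A {\em gap} of $F:D\to\bE_2$ at $x\in D$ is a vector
\begin{equation}\label{eq:gap}
y=\sum_{i=1}^N\alpha_iF(x_i)-F(x),\quad\text{where}\quad x_i\in D,\quad\alpha_i>0,\quad\sum_{i=1}^N\alpha_i=1,\quad\sum_{i=1}^N\alpha_ix_i=x.
\end{equation}
The gaps with $N=2$ are called {\em chord gaps}, and they form the set $J_F(x)$. For $x\pm h\in D$ we write
\[
\delta^2_hF(x):=F(x+h)+F(x-h)-2F(x).
\]
\end{definition}

\noindent
Thus $y$ is a gap at $x$ if and only if $(x,F(x)+y)\in\co(\gph F)$. By Carath\'eodory's theorem one can then take $N\leq\kappa:=n+\dim\bE_2+1$. All gaps of a $K$-convex map lie in $K$.

\begin{lemma}\label{l:two}
Let $F:D\to\bE_2$ be $K$-convex and let $y$ be as in \eqref{eq:gap}.
\begin{itemize}
\item[a)] For $h_i:=\alpha_i(x_i-x)$ we have $x\pm h_i\in D$ and $0\leq_K\delta^2_{h_i}F(x)\leq_Ky$.
\item[b)] If $K$ is pointed, there is $y'\in J_F(x)$ with $0\leq_Ky'\leq_Ky$ and $\ip{w}{y'}\geq\ip{w}{y}/N$.
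\end{itemize}
\end{lemma}
\begin{proof}
a) We have $x+h_i=\alpha_ix_i+(1-\alpha_i)x$ and $x-h_i=\alpha_ix+\sum_{j\neq i}\alpha_jx_j$. Apply Jensen's inequality to both combinations and add.

\smallskip\noindent
b) We may assume $N\geq2$. Put $x_i':=\sum_{j\neq i}\alpha_jx_j/(1-\alpha_i)$ and
\[
y_i:=\alpha_iF(x_i)+(1-\alpha_i)F(x_i')-F(x)\in J_F(x).
\]
Jensen's inequality gives $0\leq_Ky_i\leq_Ky$. The point $x$ lies in the relative interior of $\co\{x_1,\dots,x_N\}$. By (P2) there is an affine function $a$ such that $\varphi:=\ip{w}{F}-a$ is nonnegative on this polytope and vanishes at $x$. Then $\ip{w}{y_i}\geq\alpha_i\varphi(x_i)$, while $\sum_i\alpha_i\varphi(x_i)=\ip{w}{y}$. So one of the $y_i$ has the required size.
\end{proof}

\subsection{Lines in the {\boldmath$K$}-epigraph}

\begin{lemma}\label{l:lines}
Let $K$ be pointed, let $F:D\to\bE_2$ be $K$-convex and $K$-closed, and put $f:=\ip{w}{F}$.
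\begin{itemize}
\item[a)] The function $f$ is lsc.
\item[b)] The lineality space of $\Epi{K}{F}$ is the graph of a linear map $\Lambda$ on a subspace $L_F\subset\bE_1$. We have $D+L_F=D$, and $F(x+e)=F(x)+\Lambda e$ for $x\in D$ and $e\in L_F$.
\item[c)] If $L_F=\{0\}$, there are $\bar x\in D$ and $c>0$ such that $\delta^2_hf(\bar x)\geq c\|h\|^2$ whenever $\|h\|\leq1$ and $\bar x\pm h\in D$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Let $x_k\in D$ with $x_k\to x$ and $f(x_k)\to\alpha<+\infty$. For $u\in K^*$ the function $\ip{u}{F}$ has an affine minorant, so $\ip{u}{F(x_k)}$ is bounded below. Taking $u=w\pm b$ for all small $b\in\bE_2$ shows that $\{F(x_k)\}$ is bounded. If $y$ is a cluster point, then $(x,y)\in\Epi{K}{F}$, and so $f(x)\leq\ip{w}{y}=\alpha$.

\smallskip\noindent
b) As $K$ is pointed, the lineality space contains no vector $(0,b)$ with $b\neq0$, so it is a graph. If it contains $(e,b)$ and $x\in D$, then $x+e\in D$ and $F(x+e)\leq_KF(x)+b$. Using $-(e,b)$ at $x+e$ gives the reverse inequality.

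\smallskip\noindent
c) Suppose that $f$ is affine on a line in $D$. By \eqref{eq:w} all gaps along this line vanish, so $\gph F$ contains a line, contrary to $L_F=\{0\}$. A closed proper convex function that is affine on no line has a conjugate whose domain has nonempty interior \cite[Corollary 13.4.2]{Roc}. Hence $f^*\leq\beta$ on some ball of radius $2\varepsilon$ with center $s$, which means $f\geq\ip{s}{\cdot}+2\varepsilon\|\cdot\|-\beta$. Put $\psi(x):=\sqrt{1+\|x\|^2}$. The function $f-\ip{s}{\cdot}-\varepsilon\psi$ is lsc and coercive, so it has a minimizer $\bar x$. There $\delta^2_hf(\bar x)\geq\varepsilon\,\delta^2_h\psi(\bar x)$. The claim follows because $\psi$ is strongly convex on bounded sets.
\end{proof}

\begin{remark}\label{r:reduce}
Let $F_0$ be the restriction of $F$ to $D\cap L_F^\perp$. Then $\gph F=\gph F_0+\gph\Lambda$ and $\Epi{K}{F}=\Epi{K}{F_0}+\gph\Lambda$, where $\gph\Lambda$ is a complement of $L_F^\perp\times\bE_2$. The map $F_0$ is $K$-convex and $K$-closed, and $L_{F_0}=\{0\}$. It satisfies \eqref{eq:E} if and only if $F$ does.
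\end{remark}

\subsection{From second differences to quadratic maps}

A $K$-convex map need not have a nondegenerate Hessian anywhere. We construct a substitute, first for maps defined on a whole Euclidean space $\bE$, and then for maps defined near one point.

\begin{lemma}\label{l:avg}
Let $K$ be pointed and let $H:\bE\to\bE_2$ be even and $K$-convex with $H(0)=0$. Then there is a quadratic map $Q:\bE\to K$ such that, for all $e\in\bE$:
\begin{itemize}
\item[a)] $Q(e)=0$ if and only if $H(\R e)=\{0\}$;
\item[b)] if $v$ is exposed and $H(\R e)\subset\R_+v$, then $Q(e)\in\R_+v$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $H$ is continuous because $K^*$ spans $\bE_2$. For a smooth, compactly supported function $\phi\geq0$, the convolution $H*\phi$ is smooth and $K$-convex. Hence $Q_\phi(e):=\partial_e^2(H*\phi)(0)$ is a quadratic map with values in $K$. Its zero set $N_\phi$ is a subspace, and $N_{\phi+\phi'}=N_\phi\cap N_{\phi'}$. Choose $\phi$ with $\dim N_\phi$ minimal, so that $N_\phi\subset N_{\phi'}$ for every $\phi'$, and put $Q:=Q_\phi$.

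If $Q(e)=0$, then $Q_{\phi'}(e)=0$ for all $\phi'$. Translating $\phi'$, we see that every $H*\phi'$ is affine on $\R e$, and hence so is $H$. Being even with $H(0)=0$, it vanishes on $\R e$.

Now let $u\in K^*$ be such that $\ip{u}{H}$ vanishes on $\R e$. By (P1) this function is constant on each line parallel to $e$, so $\ip{u}{Q(e)}=0$. The choice $u=w$ completes a), and a vector $u$ exposing $v$ gives b).
\end{proof}

\begin{proposition}\label{p:blowup}
Let $K$ be pointed and let $U$ be a symmetric convex neighborhood of $0$ in a Euclidean space $\bE$ of dimension $r$. Let $G:U\to\bE_2$ be even and $K$-convex with $G(0)=0$, and put $g:=\ip{w}{G}$. Assume that:
\begin{itemize}
\item[i)] there is $c>0$ with $g(h)\geq c\|h\|^2$ for all $h\in U$ with $\|h\|\leq1$;
\item[ii)] for every exposed $v\in K$ there is $e\in U\setminus\{0\}$ with $G(e)\in\R_+v$.
\end{itemize}
Then $K\in\cQ_r$.
\end{proposition}
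\begin{proof}
We may assume $K\neq\{0\}$. Evenness and $K$-convexity give
\begin{equation}\label{eq:mono}
0\leq_KG(th)\leq_K|t|\,G(h)\quad\forall h\in U,\ |t|\leq1.
\end{equation}
Choose exposed vectors $v_1,v_2,\dots$, not necessarily distinct, whose conical hull is dense in $K$. By ii) and \eqref{eq:mono} there are $e_i\in U$ with $0<\|e_i\|\leq1$ and $G(te_i)\in\R_+v_i$ for $|t|\leq1$. Put $\gamma_i(k):=g(2^{-k}e_i)>0$ for integers $k\geq0$.

\smallskip\noindent
{\em Step 1: choice of scales.} Let $a_i(k):=\log(\gamma_i(0)/\gamma_i(k))$ for $k\geq0$, and $a_i(k):=0$ for $k<0$. By \eqref{eq:mono}, $a_i$ is nondecreasing. By i) there is $C_i>0$ with $a_i(k)\leq C_ik$ for $k\geq1$. For $l,N\geq1$, telescoping gives
\[
\sum_{k=1}^N\big(a_i(k)-a_i(k-l)\big)\leq l\,a_i(N)\leq lC_iN.
\]
Therefore the nonnegative numbers
\[
b(k):=\sum_{i,l\geq1}\frac{a_i(k)-a_i(k-l)}{2^{i+l}\,l\,C_i}
\]
satisfy $\sum_{k=1}^Nb(k)\leq N$ for all $N$, and the set $I:=\set{k\geq1}{b(k)\leq2}$ is infinite. For fixed $i$ and $l$, the difference $a_i(k)-a_i(k-l)$ is bounded on $I$. In view of \eqref{eq:mono}, this shows that for every $i$ and every $t\in\R$,
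\begin{equation}\label{eq:doubling}
g(2^{-k}te_i)=O(\gamma_i(k))\quad\text{as } k\to\infty\text{ in }I.
\end{equation}
All limits below are taken along $I$. Passing to a diagonal subsequence, we may assume that each ratio $\gamma_i/\gamma_j$ converges in $[0,+\infty]$.

\smallskip\noindent
{\em Step 2: a flag of subspaces.} Put $V_j:=\lin\set{e_i}{\gamma_i=O(\gamma_j)}$. Write a given $z\in V_j$ as $z=\sum_{\nu=1}^mt_\nu e_{i_\nu}$ with $\gamma_{i_\nu}=O(\gamma_j)$. For large $k$, convexity and \eqref{eq:doubling} yield
\begin{equation}\label{eq:span}
g(2^{-k}z)\leq\max_\nu\, g(2^{-k}mt_\nu e_{i_\nu})=O(\gamma_j(k)).
\end{equation}
In particular, $e_i\in V_j$ if and only if $\gamma_i=O(\gamma_j)$, and in that case $V_i\subset V_j$. So the subspaces $V_j$ are nested, and only finitely many of them are distinct. List them as $W_1\subsetneq\dots\subsetneq W_q$, with $W_p=V_{j(p)}$, and put $W_0:=\{0\}$. The equivalence just noted has two consequences. First, $\gamma_{j(p-1)}/\gamma_{j(p)}\to0$ for $p\geq2$. Second, if $V_i=W_p$, then $\gamma_i/\gamma_{j(p)}$ has a finite positive limit.

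\smallskip\noindent
{\em Step 3: passage to the limit.} Fix $p\in\{1,\dots,q\}$. On any ball in $W_p$, the maps
\[
z\mapsto G(2^{-k}z)/\gamma_{j(p)}(k)
\]
are defined and $K$-convex for large $k$. They are pointwise bounded by \eqref{eq:w} and \eqref{eq:span}. Apply (P3), on an increasing sequence of balls, to their scalarizations by a basis of $\bE_2$ contained in $K^*$. A diagonal subsequence converges to an even $K$-convex map $H_p:W_p\to K$. By Step 2, $H_p$ vanishes on $W_{p-1}$. Moreover, if $V_i=W_p$, then $H_p(e_i)\neq0$ and $H_p(\R e_i)\subset\R_+v_i$.

Lemma \ref{l:avg} provides a quadratic map $Q_p:W_p\to K$ that vanishes on $W_{p-1}$ and such that $Q_p(e_i)$ is a positive multiple of $v_i$ whenever $V_i=W_p$. By Lemma \ref{l:quad} a), $Q_p$ takes all its values already on $W_p\cap W_{p-1}^\perp$. Let $\pi_p$ be the orthogonal projection of $\bE$ onto that subspace. These subspaces are mutually orthogonal, so the range of the quadratic map
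\[
Q:=\sum_{p=1}^qQ_p\circ\pi_p:\bE\to K
\]
contains a positive multiple of every $v_i$. By Lemma \ref{l:quad} b), $\cone(\rge Q)$ is closed, and it therefore equals $K$.
\end{proof}

\section{When does the graph generate the {\boldmath$K$}-epigraph?}\label{sec:Closed}

\subsection{A characterization via chords}

The next theorem does not require $K$-closedness. For $K$-closed maps its statement i) is \eqref{eq:C}. Part a) is the usual separation argument, as in the scalar case \cite[Theorem 38]{GH}; the substance lies in b) and c).

\begin{theorem}\label{t:chord}
Let $F:D\to\bE_2$ be $K$-convex and let $\bar x\in\ri D$. Consider the statements:
\begin{itemize}
\item[i)] $\clco(\gph F)=\cl(\Epi{K}{F})$;
\item[ii)] $\ip{u}{F}$ has an affine minorant only if $u\in K^*$;
\item[iii)] $v\in J_F(\bar x)^\infty$ for every extreme $v\in K$;
\item[iv)] $(0,v)\in(\gph F)^\infty$ for every extreme $v\in K$.
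\end{itemize}
They are related as follows.
\begin{itemize}
\item[a)] Statements i) and ii) are equivalent.
\item[b)] If $K$ is pointed, then i)--iii) are equivalent and are implied by iv).
\item[c)] If $K$ is pointed and $D$ contains no line, then i)--iv) are equivalent.
\end{itemize}
\end{theorem}
\begin{proof}
a) Every closed half-space of $\bE_1\times\bE_2$ has the form $\set{(x,y)}{\ip{u}{y}\geq a(x)}$ with $a$ affine. It contains $\gph F$ if and only if $a\leq\ip{u}{F}$. In that case it contains $\Epi{K}{F}$ if and only if $u\in K^*$. So ii) says that the two closed convex sets in i) lie in the same closed half-spaces.

\smallskip\noindent
b) Let $\ip{u}{F}\geq a$ with $a$ affine. Then $\ip{u}{\cdot}\geq a(\bar x)-\ip{u}{F(\bar x)}$ on $J_F(\bar x)$, and so $\ip{u}{v}\geq0$ for all $v\in J_F(\bar x)^\infty$. Likewise $\ip{u}{v}\geq0$ whenever $(0,v)\in(\gph F)^\infty$. Since the extreme vectors generate $K$, each of iii) and iv) implies ii).

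Now assume i), let $v$ be extreme, and pick $v_0\in\ri K$. The convex sets $\co(\gph F)$ and $\Epi{K}{F}$ have the same closure, hence the same relative interior, and this contains $\{\bar x\}\times(F(\bar x)+\ri K)$ \cite[Theorems 6.3 and 6.8]{Roc}. Thus $kv+v_0$ is a gap at $\bar x$ for every $k\in\bN$. Lemma \ref{l:two} b) gives $y_k\in J_F(\bar x)$ with
\[
0\leq_Ky_k\leq_Kkv+v_0\quad\text{and}\quad\ip{w}{y_k}\geq k\ip{w}{v}/\kappa .
\]
By \eqref{eq:w} the sequence $y_k/k$ has a cluster point $y\in J_F(\bar x)^\infty$. It satisfies $0\leq_Ky\leq_Kv$ and $y\neq0$, so it is a positive multiple of $v$. This proves iii).

\smallskip\noindent
c) We show that iii) implies iv). Let $v$ be extreme and let $t_k(p_k+p_k')\to v$, where $t_k\downarrow0$,
\[
p_k=\alpha_k\big(F(x_k)-F(\bar x)\big),\qquad p_k'=(1-\alpha_k)\big(F(x_k')-F(\bar x)\big),
\]
and $h_k:=\alpha_k(x_k-\bar x)=-(1-\alpha_k)(x_k'-\bar x)$. By Lemma \ref{l:two} a), $h_k$ lies in $(D-\bar x)\cap(\bar x-D)$. This symmetric convex set contains no line and is therefore bounded. For $u\in K^*$, let $s_u$ be a subgradient of $\ip{u}{F}$ at $\bar x$. Then $\ip{u}{p_k}\geq\ip{s_u}{h_k}$ and $\ip{u}{p_k'}\geq-\ip{s_u}{h_k}$. So the sequences $\ip{u}{t_kp_k}$ and $\ip{u}{t_kp_k'}$ have nonnegative lower limits and a convergent sum.

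As $K^*$ spans $\bE_2$, the sequences $t_kp_k$ and $t_kp_k'$ are bounded. Along a subsequence they converge to two elements of $K$ with sum $v$. By extremality one of these, say the first, equals $\tau v$ with $\tau>0$. Since $t_k\alpha_kx_k=t_k(h_k+\alpha_k\bar x)\to0$, we obtain $t_k\alpha_k(x_k,F(x_k))\to(0,\tau v)$.
\end{proof}

\noindent
Condition \eqref{eq:GH} visibly follows from i) and implies ii), so the theorem contains \cite[Theorem 32]{GH}. The function $F(t)=|t|$ on $\R$, with $K=\R_+$, satisfies i) but not iv). Hence the two points in iii) cannot be reduced to one in general.

Identity \eqref{eq:C} by itself places no restriction on the cone.

\begin{proposition}\label{p:all}
For every closed convex cone $K\subset\bE_2$ there is a real analytic map $F:\R\to\bE_2$ satisfying \eqref{eq:C}.
\end{proposition}
\begin{proof}
For $K=\{0\}$ take $F=0$. Otherwise choose unit vectors $v_j\in K$ such that every unit vector of $K$ is a cluster point of the sequence, and put $F(t):=\sum_{j\geq1}e^{-j^3}t^{2j}v_j$. This map is analytic, $K$-convex and $K$-closed. For $t_k:=e^{3k^2/2}$ we have $e^{-2k^3}t_k\to0$ and
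\[
e^{-2k^3}F(t_k)=\sum_{j\geq1}e^{-(j-k)^2(j+2k)}v_j=v_k+O(e^{-2k}).
\]
If $\ip{u}{F}$ has an affine minorant, it follows that $\liminf_k\ip{u}{v_k}\geq0$, and so $u\in K^*$. Now apply Theorem \ref{t:chord} a).
\end{proof}

\noindent
In particular, the inclusion $K\subset K^*$, which the July 2021 version of \cite{GH} lists as a consequence of \eqref{eq:C} in its Corollary 37, is not in fact necessary.

\subsection{Polynomial maps}

In this subsection $K$ is pointed and $F:\bE_1\to\bE_2$ is a $K$-convex polynomial map, which is then also $K$-closed. Subtracting an affine map does not affect \eqref{eq:C}, so we assume $F(0)=0$ and $F'(0)=0$. The gradient inequality gives $\rge F\subset K$, and thus $\|F\|\leq c_Kf$ for $f:=\ip{w}{F}$. Consequently, $t\mapsto F(te)$ is either zero or has the same even degree as the nonnegative polynomial $t\mapsto f(te)$. Since $f(t(e+e'))\leq\max\{f(2te),f(2te')\}$, the sets
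\[
W_j:=\set{e\in\bE_1}{t\mapsto F(te)\text{ has degree at most }2j}\qquad(j\geq0)
\]
are subspaces. For $j\geq1$ let $Y_j:=W_j\cap W_{j-1}^\perp$, and let $x_j$ be the orthogonal projection of $x$ onto $Y_j$. Then $\bE_1=W_0\oplus Y_1\oplus Y_2\oplus\cdots$, with finitely many nonzero terms. The map
\[
P_j:Y_j\to K,\qquad P_j(e):=\lim_{t\to\infty}t^{-2j}F(te),
\]
is a $K$-convex homogeneous polynomial of degree $2j$ that vanishes only at $0$. With $\Delta_j$ the Laplacian of $Y_j$, we define the quadratic map
\begin{equation}\label{eq:QF}
Q_F(x):=\sum_{j\geq1}\big(\Delta_j^{\,j-1}P_j\big)(x_j).
\end{equation}
It can be computed by linear algebra. Indeed, let $R$ be the homogeneous part of degree $2j$ of $F|_{W_j}$. It is $K$-convex with zero set $W_{j-1}$, so (P1) gives $W_{j-1}=\set{e\in W_j}{\partial_eR\equiv0}$.

\begin{lemma}\label{l:QF}
Let $e\in Y_j\setminus\{0\}$. Then $Q_F(e)\in K\setminus\{0\}$. If $P_j(e)$ is exposed, or if $Q_F(e)$ is extreme, then these two vectors are positive multiples of each other.
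\end{lemma}
\begin{proof}
Let $\mu$ be the standard Gaussian measure on $Y_j$. A form $R$ of degree $2j-2$ has mean $\int R\,d\mu=\Delta_j^{j-1}R/(2^{j-1}(j-1)!)$. Therefore
\[
Q_F(e)=\tfrac12\,\partial_e^2\Delta_j^{j-1}P_j=2^{j-2}(j-1)!\int_{Y_j}\partial_e^2P_j\,d\mu .
\]
The integrand is continuous and takes values in $K$. At the point $e$ it equals $2j(2j-1)P_j(e)\neq0$. This proves the first claim.

If $u$ exposes $P_j(e)$, then $\ip{u}{P_j}$ vanishes on $\R e$. By (P1), $\ip{u}{\partial_e^2P_j}\equiv0$, and so $Q_F(e)\in K\cap u^\perp=\R_+P_j(e)$. If $Q_F(e)$ is extreme, then the integral of $\partial^2_eP_j$ over any ball lies in $\R_+Q_F(e)$, because the integral over the complement also lies in $K$. Averaging over balls that shrink to $e$ gives $P_j(e)\in\R_+Q_F(e)$.
\end{proof}

\begin{theorem}[The polynomial case]\label{t:poly}
For $K$ and $F$ as above, the following are equivalent:
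\begin{itemize}
\item[i)] $\clco(\gph F)=\Epi{K}{F}$;
\item[ii)] $K=\cone(\rge Q_F)$;
\item[iii)] the quadratic form $\ip{u}{Q_F}$ is positive semidefinite only if $u\in K^*$;
\item[iv)] every extreme $v\in K$ is a positive multiple of the leading coefficient of some polynomial $t\mapsto F(te)$ of degree at least two.
\end{itemize}
\end{theorem}
\begin{proof}
If $F=0$, each statement says that $K=\{0\}$. So let $Y:=W_0^\perp\neq\{0\}$. By Lemmas \ref{l:QF} and \ref{l:quad} b), $\cone(\rge Q_F)$ is a closed subcone of $K$. Hence ii) and iii) are equivalent by duality.

\smallskip\noindent
`ii)$\Rightarrow$iv)': By \eqref{eq:QF}, an extreme vector $v$ is a sum of vectors $Q_F(e)$, each with $e$ in some $Y_j\setminus\{0\}$. Any such summand is a positive multiple of $v$, and by Lemma \ref{l:QF} so is $P_j(e)$.

\smallskip\noindent
`iv)$\Rightarrow$i)': If $t\mapsto F(te)$ has degree $d\geq2$ and leading coefficient $v$, then $t^{-d}(te,F(te))\to(0,v)$ as $t\to\infty$. Apply Theorem \ref{t:chord} b).

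\smallskip\noindent
`i)$\Rightarrow$ii)': For $s>0$ and $x\in Y$ put $T_sx:=\sum_js^{1/(2j)}x_j$. If $m$ is the number of nonzero spaces $Y_j$, then
\[
f(T_sx)\leq\max_jf\big(ms^{1/(2j)}x_j\big)=O(s)\quad\text{as }s\to\infty.
\]
On the other hand, $F(T_sx)$ is a finite sum $\sum_\beta s^\beta F_\beta(x)$ with polynomial coefficients $F_\beta$. So $F_\beta=0$ for $\beta>1$, and
\begin{equation}\label{eq:P}
s^{-1}F(T_sx)\to P(x):=F_1(x)\quad\text{uniformly on the unit sphere $S$ of $Y$.}
\end{equation}
The same limit holds pointwise on $Y$. Thus $P:Y\to K$ is a $K$-convex polynomial map with $P\circ T_s=sP$ and $P|_{Y_j}=P_j$.

Let $\Phi$ be $\{0\}$ or an extreme ray of $K$, and put $Z:=P^{-1}(\Phi)$. We claim that $Z$ is a subspace and that
\begin{equation}\label{eq:Z}
Z=\textstyle\bigoplus_j\,(Z\cap Y_j).
\end{equation}
Since $\Phi$ is a face of $K$ and $P$ is $K$-convex with values in $K$, the set $Z$ is convex, and it contains $0$. For $x\in Z$, the polynomial $t\mapsto P(tx)$ thus lies in $\lin\Phi$ for $t\in[0,1]$, and hence for all $t\in\R$. As $K\cap\lin\Phi=\Phi$, we get $\R x\subset Z$. So $Z$ is a subspace. It is invariant under $T_2$, whose eigenspaces are the nonzero $Y_j$, and \eqref{eq:Z} follows.

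For $\Phi=\{0\}$, \eqref{eq:Z} shows that $P$ vanishes only at $0$. Hence $\ip{w}{P}$ has a positive minimum on $S$, and $C:=\cone(\rge P)=\cone P(S)$ is a closed subcone of $K$. Let $u\in C^*$ and $\varepsilon>0$. By \eqref{eq:P} there is $s_0$ such that $\ip{u+\varepsilon w}{F(T_sz)}\geq0$ for all $z\in S$ and $s\geq s_0$. The points of $Y$ not of this form make up a bounded set, so $\ip{u+\varepsilon w}{F}$ is bounded below on $Y$. By (P1), $F$ is invariant under translations in $W_0$, so the bound holds on $\bE_1$. Theorem \ref{t:chord} a) gives $u+\varepsilon w\in K^*$. Letting $\varepsilon\downarrow0$, we find $C^*\subset K^*$, and therefore $C=K$.

Now let $v\in K$ be exposed. Since $K=C$, some nonzero value of $P$ lies on $\Phi:=\R_+v$. By \eqref{eq:Z} there are $j$ and $e\in Y_j\setminus\{0\}$ with $P_j(e)\in\Phi$. By Lemma \ref{l:QF}, $Q_F(e)$ is a positive multiple of $v$. The closed cone $\cone(\rge Q_F)$ thus contains all exposed vectors of $K$, and ii) follows.
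\end{proof}

\begin{corollary}\label{c:poly}
A pointed cone $K$ satisfies \eqref{eq:C} for some polynomial map $F:\bE_1\to\bE_2$ if and only if $K\in\cQ_n$.
\end{corollary}
\begin{proof}
Necessity is Theorem \ref{t:poly} ii). Conversely, if $K=\cone(\rge Q)$ with $Q$ quadratic, then $F:=Q$ is $K$-convex and satisfies Theorem \ref{t:poly} iv).
\end{proof}

\section{When can the closure be dropped?}\label{sec:Exact}

\subsection{A characterization via second differences}

The criteria for \eqref{eq:C} concern growth at infinity or at the boundary of $D$. Although \eqref{eq:E} is stronger, its characterization contains no growth condition beyond $K$-closedness. The vector $h$ below may be arbitrarily short, and the second difference may be zero.

\begin{theorem}\label{t:local}
Let $K$ be pointed, let $F:D\to\bE_2$ be $K$-convex and $K$-closed, and put $r:=n-\dim L_F$. The following are equivalent:
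\begin{itemize}
\item[i)] $\co(\gph F)=\Epi{K}{F}$;
\item[ii)] for every $x\in D$ and every extreme $v\in K$ there is $h\notin L_F$ with $x\pm h\in D$ and $\delta^2_hF(x)\in\R_+v$.
\end{itemize}
If $D$ is open and $F$ is $C^2$, they are also equivalent to:
\begin{itemize}
\item[iii)] $\operatorname{rank}\nabla^2\ip{u}{F}(x)<r$ for all $x\in D$ and all $u\in\bd K^*$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{l:lines} b), none of the statements changes when $F$ is replaced by the map $F_0$ of Remark \ref{r:reduce}. If $r=0$, each of them says that $K=\{0\}$. So we assume $L_F=\{0\}$ and $r=n\geq1$.

\smallskip\noindent
`i)$\Rightarrow$ii)': The vector $v$ is a gap at $x$. As $v\neq0$, some $x_i$ in \eqref{eq:gap} differs from $x$. By Lemma \ref{l:two} a) and extremality, $h:=h_i$ has the required properties.

\smallskip\noindent
`ii)$\Rightarrow$i)': The closed convex set $\Epi{K}{F}$ contains no line. By (P4) it suffices to show that its extreme points and extreme half-lines lie in $\gph F$. Consider a point $z=(x,F(x)+v)$ with $v\in K\setminus\{0\}$. It lies in the relative interior of the half-line $R:=\{x\}\times(F(x)+\R_+v)$, so it is not an extreme point, and the only extreme half-line that could contain it is $R$.

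Suppose that $R$ is a face. If $0\leq_Ky\leq_Kv$, then $z$ is the midpoint of $(x,F(x)+2y)$ and $(x,F(x)+2(v-y))$, and so $y\in\R_+v$. Thus $v$ is extreme. With $h$ as in ii), the midpoint of the two points $(x\pm h,F(x\pm h))$ lies in $R$, while the points themselves do not. This contradicts the face property.

\smallskip\noindent
`ii)$\Rightarrow$iii)': A vector $u\in\bd K^*$ is orthogonal to a nonzero element of $K$, hence to an extreme vector $v$. For $h$ as in ii), the convex function $\ip{u}{F}$ has second difference zero, so it is affine on $[x-h,x+h]$. Its positive semidefinite Hessian at $x$ therefore annihilates $h$.

\smallskip\noindent
`iii)$\Rightarrow$ii)': Fix a closed ball $B\subset D$ with center $x$. First let $v$ be exposed by $u$, so that $u\in\bd K^*$. Let $p\geq0$ be the difference between $\ip{u}{F}$ and its affine approximation at $x$, and put $Z:=\set{z\in\bd B}{p(z)=0}$. We claim that $x\in\co Z$.

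If not, there is an affine function $a$ with $a(x)<0$ and $a>0$ on the compact, possibly empty, set $Z$. For small $\varepsilon>0$ we have $p+\varepsilon a>0$ on $\bd B$. For small $\eta>0$, the function $p+\varepsilon a-\eta\|\cdot-x\|^2$ is then positive on $\bd B$ and negative at $x$. It attains its minimum over $B$ at an interior point, where $\nabla^2p\succeq2\eta I$. This contradicts iii) and proves the claim.

Hence $x$ is a convex combination of $n+1$ points of $Z$. The associated gap lies in $K\cap u^\perp=\R_+v$. Now let $v$ be any extreme vector. Approximating it by exposed vectors and using compactness of $\bd B$, we again obtain a convex combination of points of $\bd B$ that equals $x$ and has its gap in $\R_+v$. After discarding zero weights, Lemma \ref{l:two} a) yields the required $h\neq0$.
\end{proof}

\subsection{Necessary and sufficient conditions on the cone}

We can now show that the semidefinite cone is behind every instance of \eqref{eq:E}.

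\begin{theorem}\label{t:rigid}
Let $K$ be pointed and let $F:D\to\bE_2$ be $K$-closed with $\co(\gph F)=\Epi{K}{F}$. Put $r:=n-\dim L_F$. Then there is a linear map $A:\bS^r\to\bE_2$ with
\[
K=A(\bS^r_+).
\]
In particular, $K^*$ is defined by a linear matrix inequality of size at most $n$, and $\dim K\leq n(n+1)/2$.
\end{theorem}
\begin{proof}
The map $F$ is $K$-convex, and by Remark \ref{r:reduce} we may assume $L_F=\{0\}$. Take $\bar x$ from Lemma \ref{l:lines} c). The symmetric convex set $U:=(D-\bar x)\cap(\bar x-D)$ is a neighborhood of $0$ in its span, which has dimension at most $r$. On $U$, the map $G(h):=\delta^2_hF(\bar x)$ is even and $K$-convex with $G(0)=0$. It satisfies assumption i) of Proposition \ref{p:blowup} by the choice of $\bar x$, and assumption ii) by Theorem \ref{t:local}. Hence $K\in\cQ_r$.
\end{proof}

\begin{corollary}[Classification of the cones]\label{c:class}
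Let $K$ be any closed convex cone, and put $M:=K\cap(-K)$ and $K_0:=K\cap M^\perp$. The following are equivalent:
\begin{itemize}
\item[i)] some $K$-closed map on a nonempty convex subset of $\bE_1$ satisfies \eqref{eq:E};
\item[ii)] some polynomial map on $\bE_1$ satisfies \eqref{eq:E};
\item[iii)] either $M=\{0\}$ and $K\in\cQ_n$, or $M\neq\{0\}$ and $K_0\in\cQ_{n-1}$.
\end{itemize}
\end{corollary}
\begin{proof}
Clearly ii) implies i). Note that $K_0$ is pointed and $K=K_0+M$.

\smallskip\noindent
`i)$\Rightarrow$iii)': Let $F$ be as in i), let $\pi$ be the orthogonal projection onto $M^\perp$, and put $\tilde F:=\pi\circ F$. Then $\Epi{K_0}{\tilde F}$ is both the intersection of $\Epi{K}{F}$ with $\bE_1\times M^\perp$ and its projection onto that subspace. Hence $\tilde F$ is $K_0$-closed and satisfies \eqref{eq:E} with $K_0$. By Theorem \ref{t:rigid}, it remains to show that $L_{\tilde F}=\{0\}$ forces $M=\{0\}$.

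If $L_{\tilde F}=\{0\}$, then by (P4) the set $\Epi{K_0}{\tilde F}$ has an extreme point, necessarily of the form $(x,\tilde F(x))$. Any $y\in M$ is a gap of $F$ at $x$. Applying $\pi$ to \eqref{eq:gap} and using extremality, we find $x_i=x$ for all $i$. So $y=0$.

\smallskip\noindent
`iii)$\Rightarrow$ii)': Write $K_0=\cone(\rge Q)$, where $Q$ is quadratic on $\R^n$ if $M=\{0\}$ and on $\R^{n-1}$ otherwise. Every extreme vector of $K_0$ is a value $Q(h)$. We have $\delta^2_hQ(x)=2Q(h)\neq0$, and in particular $h\notin L_Q$. By Theorem \ref{t:local}, $\co(\gph Q)=\Epi{K_0}{Q}$, which settles the case $M=\{0\}$.

Otherwise let $b_1,\dots,b_m$ be a basis of $M$, and put $\sigma(t):=\sum_{j=1}^mt^{2j+1}b_j$ and $F(x,t):=Q(x)+\sigma(t)$. A nonzero odd polynomial is unbounded below, so $\gph\sigma$ lies in no half-space of $\R\times M$. Thus $\co(\gph\sigma)=\R\times M$. Up to the order of the coordinates, $\gph F=\gph Q\times\gph\sigma$, and its convex hull is $(\Epi{K_0}{Q})\times\R\times M=\Epi{K}{F}$.
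\end{proof}

\subsection{The number of points}

Carath\'eodory's theorem represents the points of $\co(\gph F)$ with $n+\dim\bE_2+1$ points of the graph. Theorem \ref{t:rigid} removes the dependence on $\bE_2$.

\begin{corollary}\label{c:cara}
In the setting of Theorem \ref{t:rigid}, every point of $\Epi{K}{F}$ is a convex combination of at most $r+1\leq n+1$ points of $\gph F$.
\end{corollary}
\begin{proof}
We first show that every extreme $v$ is a chord gap at every $x\in D$. Since $\kappa v$ is a gap at $x$, Lemma \ref{l:two} b) and extremality give a chord gap $\alpha F(x_1)+(1-\alpha)F(x_2)-F(x)=\tau v$ with $\tau\geq1$. For $s\in[0,1]$ put
\[
y(s):=\alpha F\big(x+s(x_1-x)\big)+(1-\alpha)F\big(x+s(x_2-x)\big)-F(x)\in J_F(x).
\]
Then $0\leq_Ky(s)\leq_Ks\tau v$, so $y(s)\in\R_+v$. By Lemma \ref{l:lines} a) and (P2), $\ip{w}{y(s)}$ is continuous in $s$. Hence $y(s)=v$ for some $s$.

Now let $y$ be a gap with $N$ points as in \eqref{eq:gap}, and let $v$ be extreme. Replace $x_N$ by the endpoints of a chord whose gap at $x_N$ is $v/\alpha_N$. This exhibits $y+v$ as a gap at $x$ with $N+1$ points. The gap $0$ needs one point. By Theorem \ref{t:rigid} and Lemma \ref{l:quad} c), every element of $K$ is reached from $0$ in at most $r$ such steps.
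\end{proof}

\noindent
For $F(x)=xx^T$ on $\R^n$ and $K=\bS^n_+$, a representation of $(0,I)$ requires vectors that span $\R^n$ and are linearly dependent. So $n+1$ points are needed. The same map attains the dimension bound in Theorem \ref{t:rigid}.

\section{Examples}\label{sec:Ex}

\subsection{Component-wise convex polynomials}

Let $F=(f_1,\dots,f_m)$ with convex polynomials $f_i$ on $\R^n$, and let $K=\R^m_+$. By Theorem \ref{t:poly}, identity \eqref{eq:C} holds if and only if, for each $i$, there is a line through $0$ on which $f_i$ has degree at least two and larger degree than every other $f_j$. By Lemma \ref{l:quad} c), this forces $m\leq n$.

For instance, $F(x)=(x_1^4+x_2^2,\ x_1^2+x_2^4)$ satisfies \eqref{eq:C}. It does not satisfy \eqref{eq:E}, by Theorem \ref{t:local} iii), since $\nabla^2f_1(1,0)$ is nonsingular.

\subsection{Matrix convex functions}

\begin{proposition}
Let $\varphi$ be a real function on an interval $T$ with nonempty interior. Suppose that $F(X):=\varphi(X)$ is $\bS^m_+$-convex on the set $D$ of matrices in $\bS^m$ with spectrum in $T$. Then $\clco(\gph F)=\cl(\Epi{\bS^m_+}{F})$ if and only if $\varphi$ has no affine majorant on $T$.
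\end{proposition}
\begin{proof}
If $\varphi$ has an affine majorant, then $\ip{-I}{F}$ has an affine minorant, and the identity fails by Theorem \ref{t:chord} a). Otherwise fix $\bar t\in\inter T$. By Theorem \ref{t:chord}, applied to the convex function $\varphi$, the set $J_\varphi(\bar t)$ is unbounded. For a unit vector $z$ and $\bar t+s\in T$ we have
\[
F(\bar tI+szz^T)=\varphi(\bar t)I+\big(\varphi(\bar t+s)-\varphi(\bar t)\big)zz^T .
\]
So $zz^T\in J_F(\bar tI)^\infty$, and Theorem \ref{t:chord} b) applies.
\end{proof}

\noindent
This covers the square and the inverse, which are treated separately in \cite[Section 4.4]{GH}, as well as $-\log X$ and $X\log X$. For the inverse, which is $\bS^m_+$-closed \cite[Section 4.4]{GH}, even \eqref{eq:E} holds. Indeed, for $h=tXzz^TX$ with $t>0$ small, the Sherman--Morrison formula gives $\delta^2_hF(X)\in\R_+zz^T$, and Theorem \ref{t:local} applies.

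\subsection{The exponential cone}

The cone $K=\cl\set{(a,b,c)\in\R^3}{b>0,\ be^{a/b}\leq c}$ is pointed and not semialgebraic, so it lies in no class $\cQ_n$. By Proposition \ref{p:all} it satisfies \eqref{eq:C} for an analytic curve. However many variables are allowed, it satisfies \eqref{eq:C} for no polynomial map (Corollary \ref{c:poly}), and \eqref{eq:E} for no $K$-closed map at all (Theorem \ref{t:rigid}).

\end{document}
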